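# Auditing Without a Holdout: Limits of Score Correction After Comparison-Driven Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A search loop that reuses $N$ i.i.d. instances for $T\le N$ score comparisons can inflate its winner's score by order $\sqrt{T/N}$. We ask whether an auditor holding the pool and the complete search log can remove this error afterwards. Payoffs are bounded, the proposer may know the instance law, and the auditor knows neither the law nor the proposer's strategy. For the $(1{+}1)$ loop the answer is no. We construct a promoted winner that is a true gain or a true regression of order $\sqrt{T/N}$, and no audit can tell which much better than a coin. With $H$ held-out instances, the optimal error is $\Theta((H+N/T)^{-1/2})$. When the comparisons come in $R$ batches, every audit without held-out data has worst-case error $\Omega(T^{(1-3^{-R})/2}/\sqrt N)$. An explicit audit matches this up to logarithms, under a fourth-moment condition and for sufficiently large pools. In that regime the known one-batch attack can be corrected to $\widetilde O(T^{1/3}/\sqrt N)$, and forcing the full rate takes about $\log_3\log T$ batches.

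## 1 Introduction

An inflated score need not be a useless one. If the inflation can be estimated, it can be subtracted. The owner of a benchmark has a lot to estimate it from: every instance, every candidate and every promotion decision. So the size of the inflation does not settle how much a reused benchmark still says about its winner.

Gallego (2026) models LLM-driven program search as reuse of an evaluation pool. That paper shows that $T$ comparison bits inflate a score by $O(\sqrt{T/N})$ (its Theorem B.3) and that a fingerprinting attack reaches this rate (its Theorem B.6). The attack shows that the *measured* score is wrong. It leaves open whether a better statistic of the same run could be much more accurate, which would reduce the need for a held-out gate.

Our main finding is that **sequential search can destroy the evidence needed to correct its score, and how much it can destroy depends on its number of adaptive rounds**. The known attack does not show this, because on large pools almost all of its inflation can be removed.

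The paper has four parts. **(i) A tight bound for the $(1{+}1)$ loop:** against proposers that may know the instance law, a pool used for $T\le N$ rounds is worth $\Theta(N/T)$ fresh instances (Theorem 3). **(ii) A lower bound for each number of batches**, in the same model and against every audit (Theorem 2). **(iii) An audit** that matches it up to logarithms on sufficiently large pools, under a moment condition (Theorem 1). **(iv) Design guidance** on gates and logs (Section 5). All proofs are in Appendix B.

## 2 Setting: one pool, one log, one auditor

**Pool and scores.** A pool $D$ consists of $N$ independent instances from a law $P$. A candidate $c$ has a payoff $Y(c,\xi)\in[0,1]$, a population score $J(c)=\mathbb E_P Y(c,\xi)$, and a measured score $\widehat J(c)$, its average payoff on $D$. Candidates may branch on the instance. Our lower bounds use instance spaces of at most $2T$ points, on which every payoff table is allowed.

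**Search.** A comparison $(c,c')$ is answered by $\mathbf 1\{\widehat J(c)\ge\widehat J(c')\}$. A *$(T,R)$-proposer* makes at most $T$ comparisons in at most $R$ batches and then names an output $\widehat c$. Each batch, and the output, may depend on $P$, on private coins and on the answers to earlier batches. In the *$(1{+}1)$ loop*, each round compares one candidate with the incumbent, the candidate takes over if the answer is $1$, and the last incumbent is the output.

**Audits.** The *record* consists of $D$, the payoff functions of all compared candidates and of $\widehat c$, the batch boundaries and the answers. An *audit* computes an estimate $\widetilde J$ from the record, $H\ge0$ fresh instances and its own coins. It is given neither $P$ nor the proposer's strategy, and its running time is unrestricted. It has *radius* $r$ against a class of proposers if
$$\Pr\bigl[\,|\widetilde J-J(\widehat c)|>r\,\bigr]\le 1/10$$
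for every law and every proposer in the class.

Two audits are immediate from Hoeffding's inequality. The held-out mean has radius $\sqrt{\ln 20/(2H)}$. Once the proposer's coins are fixed there are at most $2^T$ possible outputs, so $\widehat J(\widehat c)$ has radius
$$\sqrt{(T\ln2+\ln20)/(2N)}.\tag{1}$$

**Regularity.** A proposer is *$\kappa$-regular*, for $\kappa\ge1$, if for every comparison it can make, the difference $f=Y(c,\cdot)-Y(c',\cdot)$ satisfies $\operatorname{Var}f>0$ and $\mathbb E(f-\mathbb Ef)^4\le\kappa(\operatorname{Var}f)^2$. Gallego's attack is a $T$-regular $(T,1)$-proposer.

## 3 Results

Throughout, $T,R\ge1$ and $\alpha=1-3^{-R}$.

| Batches | Optimal radius | Fresh instances with the same radius |
|---|---|---|
| $1$ | $T^{1/3}/\sqrt N$ | $N/T^{2/3}$ |
| $2$ | $T^{4/9}/\sqrt N$ | $N/T^{8/9}$ |
| $R$ | $T^{\alpha/2}/\sqrt N$ | $N/T^{\alpha}$ |
| $(1{+}1)$ loop | $\sqrt{T/N}$ | $N/T$ |

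**Table 1: What a reused pool is worth ($H=0$).** The first three rows hold up to logarithmic factors, for $8T$-regular proposers and sufficiently large $N$. The last holds up to constants for all $3\le T\le N$, with no regularity condition. The uncorrected score has worst-case error of order $\sqrt{T/N}$ in every row.

### 3.1 What an audit can recover

**Theorem 1 (Audit after $R$ batches).** *There is an absolute constant $C$ with the following property. For all $T$ and $R$ there are a number $N_*(T,R)$ and an audit using no fresh instances such that, whenever $N\ge\kappa N_*$, the audit has radius*
$$C\,\bigl(T\ln^{3/2}(2T)\bigr)^{\alpha/2}\big/\sqrt N$$
*against $\kappa$-regular $(T,R)$-proposers.*

The audit creates a holdout after the search has ended. It sets aside a small slice of the pool and notes that most comparisons were not close, so they could have been answered without that slice. The search therefore depends on the slice only along the span of the close comparisons. In the orthogonal directions, the slice behaves like fresh data. With several batches, the audit uses one slice per batch.

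### 3.2 What no audit can recover

**Theorem 2 (Hidden-sign attack).** *Let $0<\varepsilon\le1/30$, $T\le N$ and $H\ge0$, and put*
$$\delta=\tfrac{\varepsilon^{3/2}}{320}\,\bigl(H+N/T^{\alpha}\bigr)^{-1/2}.$$
*There are a random law $P$, an $8T$-regular $(T,R)$-proposer and a random sign $\tau$ such that:*

*(a) $\tau\,(J(\widehat c)-\frac12)\ge\delta$ with probability at least $1-8\varepsilon$;*

*(b) no function of the record and the fresh instances equals $\tau$ with probability above $\frac12+\varepsilon$.*

*Consequently, every audit has radius at least $\delta$ against these proposers.*

**Theorem 3 (The $(1{+}1)$ loop; tightness).** *Let $0<\varepsilon\le1/30$, $3\le T\le N$ and $H\ge0$, and put $\delta'=\frac{\varepsilon^{3/2}}{3200}(H+N/T)^{-1/2}$. There are a random law and a $(1{+}1)$ loop of at most $T$ rounds such that:*

*(a) the winner's measured gain over the seed is always at least $\delta'$;*

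*(b) its true gain has absolute value at least $\delta'$ with probability at least $1-8\varepsilon$;*

*(c) no audit finds the sign of the true gain with probability above $\frac12+9\varepsilon$.*

*The optimal radius against $T$-round loops is therefore $\Theta((H+N/T)^{-1/2})$.*

In outline, the attack hides many small biases in $P$, each with a secret sign. The pool holds some evidence about each sign. The proposer measures that evidence with comparisons and cancels it, up to a rounding error, by discarding a few biases at random. It then merges the survivors into groups, each with one secret sign, and repeats.

This also explains the exponent. With $n$ groups, the proposer can afford $T/n$ comparisons per group, which leaves evidence of size $n/T$ in each. About $(T/n)^2$ such residues can be merged before the evidence is again of constant size. So each batch cubes $T/n$, and $R$ batches reduce $T^\alpha$ secret signs to one.

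Theorem 2 reaches the full rate $\sqrt{T/N}$ as soon as $3^R\ge\log_2T$. In the regime of Theorem 1, the radius is $o(\sqrt{T/N})$ as $T\to\infty$ if $R\le(1-\zeta)\log_3\ln T$ for a fixed $\zeta>0$.

## 4 Related work

*Holdout reuse* supplies the counting argument behind (1) (Dwork et al., 2015) and attacks that bias the measured score by $\sqrt{T/N}$ (Blum and Hardt, 2015; Feldman et al., 2019; Gallego, 2026). Sun et al. (2026) prove lower bounds for a class of threshold promotion rules. Theorems 2 and 3 apply to every function of the record. *Lower bounds for mechanisms* concern a harness that chooses its answers. Fingerprinting codes give errors of order $\sqrt T/N$ (Hardt and Ullman, 2014; Steinke and Ullman, 2015). The closest minimax analysis is that of Wang et al. (2016), whose analyst also knows the law. They obtain $T^{1/4}/\sqrt N$ for noise-adding mechanisms in a Gaussian model, with one adaptive round already worst-case. Our auditor inherits exact answers, and then the number of rounds matters.

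*Selective inference* also corrects after the fact, simultaneously over targets (Berk et al., 2013) or conditionally on a polyhedral event (Lee et al., 2016). Conditional intervals can have infinite expected length (Kivaranovic and Leeb, 2021). Our audit draws on three ideas: using the information that selection leaves over (Fithian et al., 2014), correcting only for plausible alternatives (Zrnic and Fithian, 2024), and paying only for queries near a threshold (Bun et al., 2017). *Iterated cancellation* appears in the differencing method of Karmarkar and Karp (1982) and in advantage distillation (Maurer, 1993), which suggested the shape of our attack. We know of no earlier bounds on the minimax error of post-hoc correction in terms of comparisons and rounds.

## 5 Conclusion and design guidance

The $\sqrt{T/N}$ radius for sequential search cannot be improved by any analysis of the finished run. Three rules follow for worst-case guarantees.

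**1. Size the gate against $N/T$.** Far fewer fresh instances do not improve the order of the error. Far more make the reused pool redundant for scoring the winner.

**2. Release verdicts in few batches.** Batching leaves the worst-case inflation unchanged. On large pools with regular comparisons, a bounded number of batches makes most of it removable.

**3. Keep the rejected candidates.** With only the pool and the winner, the optimal radius is of order $\sqrt{T/N}$ even for one batch (see the last remark of Appendix B).

## References

- R. Berk, L. Brown, A. Buja, K. Zhang, L. Zhao. Valid post-selection inference. *Ann. Statist.*, 2013.
- A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.
- M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
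- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
- V. Feldman, R. Frostig, M. Hardt. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*, 2019.
- W. Fithian, D. Sun, J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
- V. Gallego. Gaming without an attacker: benchmark fingerprinting in LLM-driven search under selection pressure. arXiv:2608.08722, 2026.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- N. Karmarkar, R. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.
- D. Kivaranovic, H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *JASA*, 2021.
- J. Lee, D. Sun, Y. Sun, J. Taylor. Exact post-selection inference, with application to the lasso. *Ann. Statist.*, 2016.
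- U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- X. Sun, Y. Zeng, Z. She, X. Wang. Which self-improvements should we trust? arXiv:2609.33180, 2026.
- Y.-X. Wang, J. Lei, S. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.
- T. Zrnic, W. Fithian. Locally simultaneous inference. *Ann. Statist.*, 2024.

## A Limitations and further work

The attack is adversarial and uses knowledge of $P$. Gallego's upper bound covers such proposers, but we do not claim that an LLM would find this strategy. Elder (2016) discusses this asymmetry between analyst and evaluator.

Theorem 1 assumes one-bit feedback and regular comparisons. Its threshold $N_*$ comes from a compactness argument and is not explicit, although the Gaussian version below is non-asymptotic. A factor of at most $O(\ln^{3/4}(2T))$ separates it from Theorem 2. The constants are not optimized, and the results say nothing useful about three-instance pools such as those in Gallego's experiments.

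## B Auditing a reused pool: complete proofs

### B.1 Upper bound: only close comparisons use the holdout

Set
$$z=2\sqrt{\ln(100T)},\qquad K=zT\ln(2T),\qquad \rho=K^{-3^{-R}}.$$
We prove Theorem 1 with radius $30K^{\alpha/2}/\sqrt N$. If $\rho>1/2$, then $K^\alpha=K\rho\ge T$ and (1) suffices. So assume $\rho\le1/2$.

Choose weights $\omega_j=\omega_0\rho^{3^j-1}$ for $0\le j\le R$, with sum $1$, and write $\bar\omega_j=\sum_{i\ge j}\omega_i$. Then
$$\omega_j\le\frac{\omega_{j-1}}4,\quad \bar\omega_j\le\frac43\omega_j,\quad \omega_0\ge\frac34,\quad \frac{\omega_j^{1/2}}{\omega_{j-1}^{3/2}}=\frac\rho{\omega_0},\quad \frac1{\omega_R}=\frac{K\rho}{\omega_0}.\tag{2}$$

**Gaussian model.** Let $X_j\sim\mathcal N(\mu,I/\omega_j)$ be independent vectors in a Euclidean space, so that $X=\sum_j\omega_jX_j\sim\mathcal N(\mu,I)$. A query $(a,b)$, with $b\in[-\infty,\infty]$, is answered by $\mathbf 1\{\langle a,X\rangle\ge b\}$. The proposer makes at most $T$ queries in $R$ batches, possibly empty, and outputs a vector $v$ with $\|v\|\le1$. The target is $\langle v,\mu\rangle$. We write $\Pi_U$ for orthogonal projection onto $U$.

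**The audit.** Start with $U_0=\{0\}$. For a query $(a,b)$ in batch $j$, let $a^\perp=\Pi_{U_{j-1}^\perp}a$ and define its *forecast*
$$F=\langle a,X\rangle-\sum_{i\ge j}\omega_i\langle a^\perp,X_i-X_{j-1}\rangle.\tag{3}$$
Call the query *close* if $|F-b|<z\sqrt{\omega_j}\,\|a^\perp\|$. Let $V_j$ be the span of $a^\perp$ over the close queries of batch $j$, and let $U_j=U_{j-1}\oplus V_j$. Put
$$\widehat\mu=\sum_{j=1}^R\Pi_{V_j}X_{j-1}+\Pi_{U_R^\perp}X_R .$$

**Lemma B.1 (Gaussian audit).** *For every $\mu$ and every proposer, $\Pr[\,|\langle v,\widehat\mu-\mu\rangle|\ge30K^{\alpha/2}]\le0.03$.*

*Proof.* Fix the proposer's coins. Consider the *lazy run*, in which close queries are answered truthfully and all others by $\mathbf 1\{F\ge b\}$. If none of its answers is wrong, it coincides with the real run. We analyze the lazy run.

*Freshness.* Let $\mathcal F_0$ be trivial. Let $\mathcal F_j$ be generated by $\mathcal F_{j-1}$, $X_{j-1}$ and the vectors $\Pi_{U_j}X_i$ for $i\ge j$. We claim that $\mathcal F_j$ determines $U_j$ and the answers to the first $j$ batches. We also claim that, given $\mathcal F_j$, the vectors $\sqrt{\omega_i}\,\Pi_{U_j^\perp}(X_i-\mu)$ for $i\ge j$ are independent standard Gaussians in $U_j^\perp$.

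Both claims hold for $j=0$. Assume them for $j-1$, so that $\mathcal F_{j-1}$ determines the queries of batch $j$. Rearranging (3) gives
$$F=\sum_{i<j-1}\omega_i\langle a,X_i\rangle+\sum_{i\ge j-1}\omega_i\langle a-a^\perp,X_i\rangle+\bar\omega_{j-1}\langle a^\perp,X_{j-1}\rangle.\tag{4}$$
The two sums are $\mathcal F_{j-1}$-measurable. Hence revealing $X_{j-1}$ determines the forecasts and $U_j$, and it leaves the conditional law of the later $X_i$ unchanged. Next reveal their projections on $V_j$. This determines the answers to the close queries, whose vectors lie in $U_j$. The projections on $U_j^\perp$ are independent of those on $V_j$, which completes the induction.

*Wrong answers.* A query with $a^\perp=0$ is not close and is answered correctly. For any other query in batch $j$, given $\mathcal F_{j-1}$, the difference $\langle a,X\rangle-F$ is a centered Gaussian with variance
$$(\bar\omega_j+\bar\omega_j^2/\omega_{j-1})\|a^\perp\|^2\le2\omega_j\|a^\perp\|^2 .$$
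A wrong answer requires this difference to be at least $z\sqrt{\omega_j}\|a^\perp\|$ in absolute value. So the probability of any wrong answer is at most $2Te^{-z^2/4}=0.02$.

*Close queries.* By (4), given $\mathcal F_{j-1}$, the forecast is Gaussian with standard deviation at least $\sqrt{\omega_{j-1}}\|a^\perp\|$. A query is therefore close with conditional probability at most $z\sqrt{\omega_j/\omega_{j-1}}$. If batch $j$ has $T_j$ queries and close set $A_j$, then
$$\mathbb E|A_j|\le z\sqrt{\omega_j/\omega_{j-1}}\;\mathbb ET_j.$$

*Error on $V_j$.* For a subset $A$ of batch $j$, let $Q_A$ be the squared norm of the projection of $\sqrt{\omega_{j-1}}(X_{j-1}-\mu)$ on the span of its vectors $a^\perp$. Given $\mathcal F_{j-1}$, this is chi-squared with at most $|A|$ degrees of freedom, so $e^{Q_A/4}$ has conditional mean at most $2^{|A|/2}$. Thus
$$\mathbb E\sum_Ae^{Q_A/4}(2T)^{-|A|}\le\Bigl(1+\tfrac{\sqrt2}{2T}\Bigr)^T\le e .$$
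Keeping only the term $A=A_j$ and applying Jensen's inequality gives $\mathbb EQ_{A_j}\le4+4\ln(2T)\,\mathbb E|A_j|$.

*Total error.* Split $\langle v,\widehat\mu-\mu\rangle$ into its parts on $U_R$ and on $U_R^\perp$. The first is $\mathcal F_R$-measurable, and its square is at most $\sum_jQ_{A_j}/\omega_{j-1}$. Given $\mathcal F_R$, the second is centered with variance at most $1/\omega_R$. By (2) and $\sum_jT_j\le T$,
$$\mathbb E\langle v,\widehat\mu-\mu\rangle^2\le\frac1{\omega_R}+\sum_{j=1}^R\frac4{\omega_{j-1}}+\frac{4K\rho}{\omega_0}\le\Bigl(1+\frac43+4\Bigr)\frac{K\rho}{\omega_0}\le9K^\alpha .$$
Markov's inequality bounds the failure probability in the lazy run by $0.01$. Adding $0.02$ proves the lemma. $\square$

### B.2 From Gaussian vectors to pools

*Proof of Theorem 1.* *Construction.* The Gaussian estimate equals $\langle v,X_R\rangle+\Psi$, where
$$\Psi=\sum_{j=1}^R\langle\Pi_{V_j}v,\;X_{j-1}-X_R\rangle .$$
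Number the queries $(a_t,b_t)$ in the order asked. By (3), $\Psi$ is a function of the batch boundaries and of the quantities in the left column below.

On a pool, cut $D$ into slices $D_0,\dots,D_R$ with $|D_j|=\lfloor\omega_jN\rfloor$ for $j\ge1$. Let $\widehat P_j$ denote the average over $D_j$ and $\widehat P$ the average over $D$. Let $f_t$ be the payoff difference in comparison $t$, let $\widehat s_t$ be its empirical standard deviation, and let $y=Y(\widehat c,\cdot)$. Draw independent $G_{tj}\sim\mathcal N(0,1/\omega_j)$ and put $\eta=2^{-T}/100$. Evaluate $\Psi$ with these substitutions:

| Gaussian quantity | Pool substitute |
|---|---|
| $\langle a_t,a_{t'}\rangle$ | $\widehat{\operatorname{Cov}}(f_t,f_{t'})/(\widehat s_t\widehat s_{t'})+\eta^2\mathbf 1\{t=t'\}$ |
| $\langle a_t,v\rangle$ | $\widehat{\operatorname{Cov}}(f_t,y)/\widehat s_t$ |
| $\langle a_t,X\rangle-b_t$ | $\sqrt N\,\widehat Pf_t/\widehat s_t+\eta\sum_j\omega_jG_{tj}$ |
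| $\langle a_t,X_j-X_0\rangle$ | $\sqrt N(\widehat P_j-\widehat P_0)f_t/\widehat s_t+\eta(G_{tj}-G_{t0})$ |

Report $\widetilde J=\widehat P_Ry+\Psi/\sqrt N$. If some $\widehat s_t=0$, report $0$.

*Passing to a limit.* Suppose that no $N_*$ works. Then there is a sequence of laws and $\kappa$-regular proposers, with $N/\kappa\to\infty$, on which the error exceeds $30K^{\alpha/2}/\sqrt N$ with probability above $0.1$. By fixing coins, we may take the proposers to be deterministic.

Each proposer is then a binary decision tree of depth at most $T$ with marked batch boundaries. An internal node $w$ carries a difference $f_w$ with standard deviation $s_w$, and a leaf $l$ carries a payoff $y_l$. Pass to a subsequence along which:

- the marked tree is fixed;
- the covariance matrix of all the functions $f_w/s_w$ and $y_l$ converges;
- each $-\sqrt N\,\mathbb Ef_w/s_w$ converges to some $b_w\in[-\infty,\infty]$.

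Choose vectors $a_w,v_l$ whose Gram matrix is the limiting covariance. Then $\|a_w\|=1$ and $\|v_l\|\le1$. Nodes that must carry the same comparison because of batching receive the same query. So these data define a Gaussian proposer with $R$ batches. Take $\mu=0$.

The centered functions $f_w/s_w$ and $y_l$ have fourth moments at most $\kappa=o(N)$. By Lyapunov's theorem and the Cramér–Wold device, their centered slice averages, multiplied by $\sqrt N$, converge jointly in law to $\langle a_w,X_j\rangle$ and $\langle v_l,X_j\rangle$. By Chebyshev's inequality, their empirical covariances converge in probability to the Gram matrix. Each $\langle a_w,X\rangle$ has a density, so the answers at all nodes converge jointly with these variables.

*Continuity.* Add orthonormal coordinates $e_1,\dots,e_T$ with $\langle e_t,X_j\rangle=G_{tj}$. If $w$ is the $t$-th node on its path, put $a'_w=a_w+\eta e_t$. Along each fixed path, the substitutes in the table converge to the Gaussian quantities for the queries $(a'_w,b_w)$.

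The vectors $a'_w$ on a path are linearly independent. Hence the projection coefficients are continuous in the inner products, and every $(a'_w)^\perp$ is nonzero. For each of the finitely many possible lists of earlier close queries, the forecast is then a nondegenerate Gaussian by (4). So almost surely no closeness test is a tie. A query with infinite $b_w$ is eventually not close. Therefore $\Psi$ is almost surely continuous at the limit.

It follows that $\sqrt N(\widetilde J-J(\widehat c))$ converges in law to the error of the Gaussian audit computed with the vectors $a'_w$, along the path selected by the answers to $(a_w,b_w)$.

The answers to $(a_w,b_w)$ and $(a'_w,b_w)$ differ only if $|\langle a_w,X\rangle-b_w|\le\eta|\langle e_t,X\rangle|$. The two inner products are independent standard normals, so this has probability at most $\eta$. The two trees thus select the same path except with probability $2^T\eta=0.01$. Apply Lemma B.1 to the queries $(a'_w,b_w)$. By the portmanteau theorem, the failure probabilities have limit superior at most $0.04$, a contradiction. $\square$

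### B.3 Lower bound: cancelling the evidence

We first fix the merging schedule. Put $\ell_j=\varepsilon2^{-j}$.

**Lemma B.2 (Schedule).** *There are an integer $0\le h\le R$ and powers of two $d=n_1\ge\dots\ge n_{h+1}=1$ with $\varepsilon T^\alpha/384\le d\le T$ such that*
$$\sum_{j=1}^hn_j(2q_j+1)\le T,\qquad\text{where }\ g_j=n_j/n_{j+1},\quad q_j=\lceil\sqrt{g_j}/\ell_{j+1}\rceil .$$

*Proof.* Let $k$ be the largest integer with $2^k\le\max(1,\varepsilon T/6)$, and let $h=\min(R,\lfloor k/2\rfloor)$. Set $n_j=2^{k_j}$, where
$$k_{h+1}=0,\qquad k_j=\Bigl\lfloor\tfrac{2(k-2j)+k_{j+1}}3\Bigr\rfloor .$$
Downward induction gives $k_{j+1}\le k_j\le k-2j$ for $j\le h$. In particular $d\le2^k\le T$.

The recursion gives $n_j\sqrt{g_j}\le2^k4^{-j}$. Also $2q_j+1\le3\sqrt{g_j}/\ell_{j+1}$. If $h\ge1$, the sum is therefore at most $6\cdot2^k/\varepsilon\le T$. If $h=0$, it is empty.

Finally, $k-k_j\le(k-k_{j+1}+4j+2)/3$, so
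$$k-k_1\le3^{-h}k+\sum_{j\ge1}(4j+2)3^{-j}=3^{-h}k+4 .$$
Either $h=R$, or $k\le2h+1\le3^h$. In both cases $k_1\ge\alpha k-5$. Since $2^k>\varepsilon T/12$, the lower bound on $d$ follows. $\square$

**The law.** Let $\lambda=\ell_1(H+N/d)^{-1/2}$ and $\gamma=\tanh\lambda$. Since $d\le N$, we have $\lambda\le\ell_1$ and $\lambda/2\le\gamma\le\lambda$. Draw $\theta$ uniformly from $\{\pm1\}^d$. Instances are pairs $(i,s)\in[d]\times\{\pm1\}$, with
$$P_\theta(i,s)=\frac{1+\gamma s\theta_i}{2d}=\frac{e^{\lambda s\theta_i}}{2d\cosh\lambda}.$$
For $u\in\{-1,0,1\}^d$, put $f_u(i,s)=su_i$ and $S(u)=\sum_{\xi\in D}f_u(\xi)$. Then $\mathbb E_{P_\theta}f_u=\gamma\langle u,\theta\rangle/d$. If $u$ has $\pi d$ nonzero entries, then for $M$ independent instances,
$$\mathbb E\Bigl(\lambda\sum_{m\le M}f_u(\xi_m)\Bigr)^2\le\lambda^2M\pi+(\lambda^2M\pi)^2.\tag{5}$$

**The proposer.** Take a tree with $n_j$ nodes at level $j$, in which each node at level $j+1$ has $g_j$ children. The leaves, at level $1$, are the indices $i\in[d]$. Each node $w$ receives a sign $\tau_w$, a vector $u_w$ and an offset $o_w$. Its *evidence* is
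$$x_w=\lambda S(u_w)-o_w .$$
For leaf $i$, set $\tau_i=\theta_i$ and $o_i=0$, and let $u_i$ be the $i$-th basis vector. For $j=1,\dots,h$, do the following.

1. **Measure.** In one batch, ask whether $x_w\ge m/q_j$, for every level-$j$ node $w$ and every integer $|m|\le q_j$. If $x_w\in[-1,1)$, the answers place it in a grid interval. Let $\widetilde x_w$ be the endpoint of that interval nearer to zero, so that $|\widetilde x_w|\le|x_w|$ and $|x_w-\widetilde x_w|\le1/q_j$.

2. **Cancel.** If $x_w\notin[-1,1)$, drop $w$. Otherwise, using fresh coins, keep $w$ with probability $\exp(-\tau_w\widetilde x_w-|\widetilde x_w|)$ and drop it with the remaining probability.

3. **Merge.** Give each level-$(j+1)$ node $p$ a fresh uniform sign $\tau_p$. For each kept child $w$, put $\sigma_w=\tau_w\tau_p$. With sums over the kept children, set
$$u_p=\sum_w\sigma_wu_w,\qquad o_p=\sum_w\sigma_w(o_w+\widetilde x_w).$$

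Writing $r_w=x_w-\widetilde x_w$, the last step gives
$$x_p=\sum_w\sigma_wr_w,\qquad \tau_pu_p=\sum_w\tau_wu_w.\tag{6}$$
Let $u$ and $\tau$ be the vector and sign of the root. The output has payoff $\frac12+\frac12f_u$.

Each question in step 1 has the form $S(u_w)/N\ge b$ for a number $b$ known to the proposer. Clipping $b$ to $[-2,2]$ does not change the answer. The question is then a comparison between the payoffs $\frac12+\frac14f_{u_w}$ and $\frac12+\frac14b$. If $u_w=0$, the answer is known and the comparison is skipped. Otherwise $\operatorname{Var}f_{u_w}\ge1/(2d)$ and $|f_{u_w}-\mathbb Ef_{u_w}|\le2$, so the fourth-moment ratio is at most $8d$. By Lemma B.2, this is an $8T$-regular $(T,R)$-proposer.

We give the auditor more than the record. Let $\mathcal G_1=\sigma(D)$. Let $\mathcal G'_j$ add to $\mathcal G_j$ the identities and signs of the dropped level-$j$ nodes. Let $\mathcal G_{j+1}$ add to $\mathcal G'_j$ the relative signs $\sigma_w$ of the kept ones. Then $\mathcal G_j$ determines $u_w$, $o_w$ and $x_w$ at level $j$, and $\mathcal G_{h+1}$ determines the record.

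**Lemma B.3 (The evidence stays small).** *For $1\le j\le h+1$, given $\mathcal G_j$, the level-$j$ signs are independent, with $\Pr[\tau_w=t\mid\mathcal G_j]\propto e^{tx_w}$ for $t=\pm1$. Moreover, $\mathbb Ex_w^2\le2\ell_j^2$.*

*Proof.* For $j=1$, the likelihood of $D$ is proportional to $\prod_ie^{\theta_ix_i}$. The moment bound is (5) with $M=N$ and $\pi=1/d$.

Assume the lemma for $j$. Given $\mathcal G_j$, each decision in step 2 depends only on that node's sign and on fresh coins. So, given $\mathcal G'_j$, the signs of the kept nodes remain independent. By Bayes' rule,
$$\Pr[\tau_w=t\mid\mathcal G'_j]\propto e^{tx_w}e^{-t\widetilde x_w}=e^{tr_w}.$$
The parent signs are uniform and independent of these signs and of $\mathcal G'_j$. Make the bijective substitution $\tau_w=\sigma_w\tau_p$. By (6), the joint conditional weight of the relative signs and the parent signs is proportional to $\prod_pe^{\tau_px_p}$. Conditioning on the relative signs proves the first claim for $j+1$.

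For the second claim, given $\mathcal G'_j$, the quantity $\tau_px_p=\sum_w\tau_wr_w$ is a sum of at most $g_j$ independent terms. Each has mean $r_w\tanh r_w\in[0,q_j^{-2}]$ and variance at most $q_j^{-2}$. Since $g_j/q_j^2\le\ell_{j+1}^2$, we get $\mathbb Ex_p^2\le\ell_{j+1}^2+\ell_{j+1}^4\le2\ell_{j+1}^2$. $\square$

*Proof of Theorem 2.* *(a)* Given $x_w$ and $\tau_w$, a node is dropped with probability at most $2|x_w|$. This is trivial if $|x_w|\ge1$, and otherwise it follows from $1-e^{-2|\widetilde x_w|}\le2|x_w|$. By Lemma B.3, a level-$j$ node is dropped with probability at most $4\ell_j$.

Call a leaf *alive* if no node on its path to the root is dropped. Each leaf fails to be alive with probability at most $4\sum_j\ell_j\le4\varepsilon$. By Markov's inequality, at least half the leaves are alive with probability at least $1-8\varepsilon$.

By (6), $\tau u$ equals $\theta$ on the alive leaves and is zero elsewhere. On that event,
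$$\tau\bigl(J(\widehat c)-\tfrac12\bigr)=\frac{\gamma\,\#\{\text{alive leaves}\}}{2d}\ge\frac\lambda8=\frac{\varepsilon}{16\sqrt{H+N/d}}\ge\delta ,$$
where the last step uses $d\ge\varepsilon T^\alpha/384$.

*(b)* If leaf $i$ is not alive, let $w$ be the lowest dropped node on its path. Then $\theta_i=\tau_w(u_w)_i$, which $\mathcal G_{h+1}$ determines. So, given $\mathcal G_{h+1}$, the only unknown in $\theta$ is $\tau$.

The fresh instances have likelihood proportional to $e^{\tau x'}$, where $x'$ is $\lambda$ times the sum of $f_u$ over them. By (5), $\mathbb E|x'|\le2\ell_1$. By Lemma B.3, the posterior of $\tau$ is proportional to $e^{\tau x}$, where $x=x_{\rm root}+x'$ and $\mathbb E|x|\le4\ell_1=2\varepsilon$. The best guess therefore succeeds with probability
$$\tfrac12+\tfrac12\,\mathbb E\tanh|x|\le\tfrac12+\varepsilon .$$

*Radius.* If the event in (a) holds and $|\widetilde J-J(\widehat c)|<\delta$, then $\operatorname{sign}(\widetilde J-\frac12)=\tau$. So every audit errs by at least $\delta$ with probability at least $\frac12-9\varepsilon\ge\frac15$. This holds on average over $\theta$, and hence for some fixed $\theta$. $\square$

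### B.4 The attack inside the promotion loop

*Proof of Theorem 3.* Apply Theorem 2 with $T-2$ comparisons and $R=T-2$. Then $(T-2)^\alpha\ge(T-2)/2\ge T/6$, so its value of $\delta$ satisfies $\delta/4\ge\delta'$.

Start from the seed with constant payoff $\frac12$. To make a comparison with difference $f$, propose the incumbent's payoff plus $\frac{\delta}{4T}f$. This candidate is promoted exactly when the comparison has answer $1$. Run the attack in this way. Then use one more round, with $f=f_u$, to find a sign $\varsigma$ with $\varsigma S(u)\ge0$. Every payoff so far is within $\delta/4$ of $\frac12$ on all instances.

In the last round, propose the payoff
$$\tfrac12+\tfrac\delta4+\tfrac14\varsigma f_u .$$
Its measured score is at least $\frac12+\delta/4$, so it is promoted and (a) holds.

On the event of Theorem 2(a), $\tau\,\mathbb E_{P_\theta}f_u\ge2\delta$. The true gain is then at least $3\delta/4$ if $\varsigma\tau=1$, and at most $-\delta/4$ if $\varsigma\tau=-1$. This proves (b).

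The loop's record and $\varsigma$ are functions of the record in Theorem 2. Multiplying a guess for the sign of the gain by $\varsigma$ gives a guess for $\tau$, and loses at most $8\varepsilon$ in success probability. So Theorem 2(b) gives (c).

On the event of Theorem 2(a), an estimate with error below $\delta'$ reveals $\tau$. As before, the radius is therefore at least $\delta'$. The better of the two audits in Section 2 matches this up to a constant. $\square$

**Remark (the log is necessary).** Let $H=0$ and $T\le N$, and suppose the audit sees only $D$ and $\widehat c$. Use the law of B.3 with $d=T$ and $\varepsilon=1/30$. One proposer outputs $\frac12+\frac12f_\theta$. A second compares each $x_i$ with an independent threshold whose distribution function is $e^x/(2\cosh x)$. This single batch produces a posterior draw $\theta'$, and the second proposer outputs $\frac12+\frac12f_{\theta'}$.

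The audit's view has the same law in both cases. The true score is $\frac12+\frac\gamma2$ in the first case and $\frac12+\frac\gamma2-\gamma\phi$ in the second, where $\phi$ is the fraction of coordinates on which $\theta'$ differs from $\theta$. Radius $r$ therefore forces $\gamma\phi\le2r$ with probability at least $0.8$, so $\mathbb E\phi\le0.2+2r/\gamma$. But $\mathbb E\phi=\frac12(1-\mathbb E\tanh^2x_1)\ge0.49$. Hence $r\ge\gamma/8=\Omega(\sqrt{T/N})$, and the improvement in Theorem 1 requires the log of comparisons.
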